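# A Simple Proof that the MDL Histogram Estimator of Mutual Information Detects Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki estimated mutual information by maximizing a penalized empirical mutual information over nested histograms. His main theorem states that, with probability one, the estimate is zero for all large sample sizes if and only if the two variables are independent. This paper gives a short proof for independent, identically distributed samples from any pair of real random variables, whether discrete, continuous or mixed. The histograms and the penalty are unchanged. An induction on the size of a contingency table reduces all the histograms except the $2\times2$ one to a geometric series. A fourth-moment bound handles that histogram and, with a counting argument, the dependent case. The proof needs no chi-squared approximation, no estimates of the gamma function and no convergence of sample quantiles.

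**Keywords:** mutual information; independence testing; minimum description length (MDL) principle; histogram; strong consistency

## 1. Introduction

Mutual information vanishes exactly when two random variables are independent, which makes it a natural basis for deciding independence from data. Its empirical version, however, is usually positive even for independent variables. The minimum description length (MDL) principle [1] corrects this by charging $(\log n)/(2n)$ for each additional parameter of the dependent model, where $n$ is the sample size. Suzuki introduced the resulting estimator for finite alphabets in [2].

In [3], Suzuki extended it to real variables $X$ and $Y$. At level $u$, each coordinate of the sample is divided into at most $2^u$ clusters, and $(2^u-1)^2(\log n)/(2n)$ is subtracted from the empirical mutual information of the resulting table. The estimate $J_n$ is the largest of these values, or zero if none is positive. The main result of that paper, its Theorem 3, is that with probability one, for all large $n$,

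$$J_n=0\iff X\perp\!\!\!\perp Y. \tag{1}$$

The difficulty is that the clusters depend on the data and that the number of levels grows with $n$. The argument in [3] relies on the convergence of sample quantiles, a chi-squared limit theorem and estimates of the incomplete gamma function.

Strong consistency is also known for other histogram tests. Gretton and Györfi [4] treated partitions that do not depend on the data. Gonzalez et al. [5] treated tree-structured partitions for distributions with a density. Their partitions and thresholds differ from those of $J_n$. The only proof of Equation (1) that we know is the one in [3]; a later conference paper by Suzuki on the subject [6] was not available to us.

In this paper, we prove Equation (1) for every distribution on $\mathbb R^2$, using three short lemmas and textbook inequalities. The central observation is that, under independence, a table with $K$ degrees of freedom exceeds its penalty with probability at most $(4n^{-1/8})^K$, whatever its margins are.

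The techniques come from earlier work. Lemma 3 adapts to tables with fixed margins the chain-rule induction that Agrawal [7] used for the multinomial distribution (see also [8]). The decomposition of a table into $2\times2$ tables goes back to Lancaster [9], and Ma and Mao [10] gave an exact factorization for dyadic partitions. Lemma 2 is a weak form of Kiefer's law of the iterated logarithm [11]. We prove it directly by standard symmetrization [12] and by applying Doob's inequality once per coordinate, a device of Wichura [13] and Cairoli [14]. Measuring dependence through distribution functions is also classical [15].

Section 2 collects the inequalities that we use. Section 3 defines the estimator and gives the proof. Section 4 compares it with the original argument. The Appendix checks our description of the clusters against the rounding conventions of [3].

All logarithms are natural unless a base is shown. The base does not affect Equation (1).

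## 2. Background

### 2.1. Empirical Mutual Information

Let $a^n=(a_1,\dots,a_n)$ and $b^n=(b_1,\dots,b_n)$ be sequences of symbols. Write $c(a)$, $c(b)$ and $c(a,b)$ for the numbers of occurrences of $a$ in $a^n$, of $b$ in $b^n$, and of $(a,b)$ among the pairs $(a_i,b_i)$. Set

$$G(a^n,b^n):=\sum_{a,b}c(a,b)\log\frac{n\,c(a,b)}{c(a)c(b)},$$

omitting terms with $c(a,b)=0$. The empirical mutual information is $I:=G/n$. It equals the Kullback–Leibler divergence $D(P\|Q)$ of the empirical joint distribution $P$ from the product $Q$ of its marginals.

For $A,B\subseteq\{1,\dots,n\}$, let

$$\operatorname{cov}(A,B):=\frac{|A\cap B|}{n}-\frac{|A|}{n}\cdot\frac{|B|}{n}.$$

Adding an index to $A$ or $B$, or removing one, changes this quantity by at most $1/n$.

Suppose that $A$ is a union of sets $\{i:a_i=a\}$ and $B$ is a union of sets $\{i:b_i=b\}$. Pinsker's inequality [16] states that $D(P\|Q)\ge2(P(E)-Q(E))^2$ for every event $E$. Hence

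$$I\ge2\operatorname{cov}(A,B)^2. \tag{2}$$

For a bound in the other direction, $\log z\le z-1$ gives $D(P\|Q)\le\sum(P-Q)^2/Q$. If $a^n$ and $b^n$ are the indicator sequences of $A$ and $B$, and $p=|A|/n$ and $q=|B|/n$ lie in $(0,1)$, this reads

$$I\le\frac{\operatorname{cov}(A,B)^2}{p(1-p)\,q(1-q)}. \tag{3}$$

### 2.2. Two Classical Inequalities

*Hoeffding's inequality* ([17], Theorems 1 and 4). Draw $r\ge1$ items without replacement from a binary population in which the fraction of ones is $q\in(0,1)$. Let $\hat q$ be the fraction of ones drawn, and let $d(p\|q)$ be the divergence between Bernoulli distributions with means $p$ and $q$. Then $\Pr\{\hat q\ge p\}\le e^{-r\,d(p\|q)}$ for $p\ge q$, and the same bound holds for $\Pr\{\hat q\le p\}$ when $p\le q$. Consequently,

$$\Pr\{r\,d(\hat q\|q)>z\}\le2e^{-z},\qquad z\ge0. \tag{4}$$

*Doob's inequality* [18]. A nonnegative submartingale $M_1,\dots,M_N$ satisfies

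$$E\max_{j\le N}M_j^4\le(4/3)^4EM_N^4\le4EM_N^4. \tag{5}$$

## 3. Detection of Independence for Arbitrary Real Variables

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent copies of a pair $(X,Y)$ of real random variables with any joint distribution.

### 3.1. The Estimator

The clusters of $x^n$ are sets of indices. At level $0$, the only cluster is $\{1,\dots,n\}$. Each later level is obtained from the preceding one as follows:

1. A cluster on which $x_i$ is constant is kept.
2. Any other cluster is cut into the indices with $x_i\le s$ and those with $x_i>s$, where $s$ makes the smaller part as large as possible.

A choice between equally good cuts may be made by any measurable rule that depends only on the sorted sample. The construction of [3], including its treatment of equal values, is of this form (see the Appendix). The clusters of $y^n$ are defined in the same way.

At level $u$, each sequence has at most $2^u$ clusters. Let $I_n^{(u)}$ be the empirical mutual information of the two sequences of cluster labels. As in [3], define

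$$K_u:=(2^u-1)^2,\qquad J_n^{(u)}:=I_n^{(u)}-\frac{K_u}{2n}\log n,\qquad J_n:=\max_{0\le u\le u_n}J_n^{(u)}.$$

Since $J_n^{(0)}=0$, we have $J_n\ge0$. Suzuki takes $u_n=\lfloor\frac12\log_2n\rfloor$. We allow any deterministic sequence $u_n\to\infty$, as well as the maximum over all levels.

### 3.2. Properties

We establish three facts:

1. Every threshold is close to a boundary between clusters.
2. The empirical distribution function converges uniformly, faster than $\sqrt{(\log n)/n}$.
3. For a randomly shuffled table, $Ee^{G/4}$ is bounded by a factor of four per degree of freedom.

**Lemma 1.** *For every $s\in\mathbb R$ and $u\ge1$, the set $\{i\le n:x_i\le s\}$ differs from some union of level-$u$ clusters of $x^n$ in at most $n/u$ indices.*

**Proof.** At most one level-$u$ cluster has members on both sides of $s$. If there is none, we are done. Otherwise, let $k$ be the number of its members on the smaller side. It suffices to show that $k\le n/u$.

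Each of the $u$ ancestors of this cluster could have been cut at $s$ into parts of size at least $k$. Its actual cut therefore also had parts of size at least $k$. Thus $u$ disjoint sets of size at least $k$ were cut off on the way to level $u$, and $uk\le n$. □

For $s,t\in\mathbb R\cup\{\infty\}$, let

$$F(s,t):=\Pr\{X\le s,\,Y\le t\},\qquad F_n(s,t):=\frac1n\sum_{i=1}^n\mathbf 1\{x_i\le s,\,y_i\le t\},$$

and let $\Delta_n:=\sup_{s,t}|F_n(s,t)-F(s,t)|$. The supremum may be restricted to rational $s,t$, so it is measurable.

**Lemma 2.** *With probability one, $\Delta_n^2=o\big((\log n)/n\big)$.*

**Proof.** Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs, independent of the data. Then

$$E\max_{n\le N}(n\Delta_n)^4\le2^4\,E\sup_{n,s,t}\Big|\sum_{i=1}^N\varepsilon_i\,\mathbf 1\{i\le n\}\,\mathbf 1\{x_i\le s\}\,\mathbf 1\{y_i\le t\}\Big|^4. \tag{6}$$

Indeed, by Jensen's inequality, the left side does not decrease when $F(s,t)$ in the $i$-th summand of $n(F_n-F)$ is replaced by $\mathbf 1\{x_i'\le s,\,y_i'\le t\}$, for an independent copy of the data. The summands are then independent and symmetric, so multiplying them by the $\varepsilon_i$ preserves their joint distribution. The triangle inequality in $L^4$ separates the two copies and gives Equation (6).

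Now fix the data. For any real numbers $z_i$ and any vectors $v_i$ in a normed space,

$$E\sup_z\Big\|\sum_{i=1}^N\varepsilon_i\mathbf 1\{z_i\le z\}\,v_i\Big\|^4\le4\,E\Big\|\sum_{i=1}^N\varepsilon_iv_i\Big\|^4.$$

To see this, order the terms by increasing $z_i$. Each sum on the left is then a partial sum, and the norms of the partial sums form a submartingale, so Equation (5) applies.

Use this inequality with $z_i=i$, then $z_i=x_i$, then $z_i=y_i$. Each time, $v_i$ is the product of the remaining indicators, viewed as a function with the supremum norm. This removes the three indicators from Equation (6) and leaves $E(\sum_i\varepsilon_i)^4\le3N^2$. Hence

$$E\max_{n\le N}(n\Delta_n)^4\le2^4\cdot4^3\cdot3N^2.$$

The series $\sum_{m\ge1}(m2^m)^{-2}\max_{n\le2^m}(n\Delta_n)^4$ therefore has finite expectation, and its terms tend to zero with probability one. Taking $2^{m-1}<n\le2^m$ gives $(n\Delta_n)^4=o\big((n\log n)^2\big)$. □

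**Lemma 3.** *Let $a^n$ be a fixed sequence with $\alpha$ distinct symbols. Let $b^n$ be a uniformly random rearrangement of a fixed sequence with $\beta$ distinct symbols. Then*

$$Ee^{G(a^n,b^n)/4}\le4^{(\alpha-1)(\beta-1)}.$$

**Proof.** We use induction on $\alpha+\beta$, for all $n$ at once. The distribution of $G$ is the same whichever sequence is shuffled, so we may assume $\alpha\le\beta$. If $\alpha=1$, then $G=0$.

Suppose that $\alpha=\beta=2$, with symbols $0$ and $1$. Let $q$ be the fraction of ones in $b^n$, and let $\hat q_j$ be that fraction among the $r_j$ positions where $a_i=j$. Then

$$G=r_0\,d(\hat q_0\|q)+r_1\,d(\hat q_1\|q).$$

If $e^{G/4}>w\ge1$, one of the two terms exceeds $2\log w$. By Equation (4), this has probability at most $4/w^2$. Thus

$$Ee^{G/4}\le2+\int_2^\infty\frac4{w^2}\,dw=4.$$

Suppose that $\beta\ge3$. Merge two symbols of $b^n$ into one symbol $*$ to obtain $\bar b^n$. Let $a_S$ and $b_S$ be the restrictions of $a^n$ and $b^n$ to $S:=\{i:\bar b_i=*\}$. For either merged symbol $b$, whenever $c(a,b)>0$,

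$$\frac{n\,c(a,b)}{c(a)c(b)}=\frac{n\,c(a,*)}{c(a)c(*)}\cdot\frac{c(*)\,c(a,b)}{c(a,*)c(b)}.$$

Taking logarithms and summing gives the chain rule

$$G(a^n,b^n)=G(a^n,\bar b^n)+G(a_S,b_S).$$

The sequence $\bar b^n$ is a uniform rearrangement with $\beta-1$ symbols. Given $\bar b^n$, the sequence $a_S$ is fixed and $b_S$ is a uniform rearrangement with two symbols. Applying the induction hypothesis twice, first conditionally on $\bar b^n$, we obtain

$$Ee^{G(a^n,b^n)/4}\le4^{\alpha-1}\,Ee^{G(a^n,\bar b^n)/4}\le4^{\alpha-1}\cdot4^{(\alpha-1)(\beta-2)}.\qquad\square$$

### 3.3. Main Theorem

**Theorem 1** (Suzuki [3], Theorem 3). *Let $J_n$ be computed as in Section 3.1 from independent copies of any pair $(X,Y)$ of real random variables. With probability one, the following hold:*

1. *If $X$ and $Y$ are dependent, then $\liminf_{n\to\infty}J_n>0$.*
2. *If $X$ and $Y$ are independent, then $J_n=0$ for all large $n$.*

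**Proof.** Put

$$C(s,t):=F(s,t)-F(s,\infty)F(\infty,t),$$

and define $C_n$ in the same way from $F_n$. Then $C\equiv0$ exactly when $X\perp\!\!\!\perp Y$. Moreover,

$$C_n(s,t)=\operatorname{cov}\big(\{i:x_i\le s\},\{i:y_i\le t\}\big),\qquad\sup_{s,t}|C_n-C|\le3\Delta_n. \tag{7}$$

*Dependent variables.* Choose $s,t$ with $\gamma:=|C(s,t)|>0$, and fix a level $u\ge4/\gamma$. By Lemma 1, there are unions $A$ and $B$ of level-$u$ clusters of $x^n$ and $y^n$, respectively, such that

$$|\operatorname{cov}(A,B)|\ge|C_n(s,t)|-\frac2u\ge\frac\gamma2-3\Delta_n.$$

Equation (2) and Lemma 2 give $\liminf_n I_n^{(u)}\ge\gamma^2/2$ with probability one. The penalty at this fixed level tends to zero, and $u\le u_n$ for large $n$. Hence $\liminf_n J_n\ge\gamma^2/2$.

*Independent variables, levels $u\ge2$.* Condition on $x^n$ and on the sorted values of $y^n$. Then $y^n$ is a uniform rearrangement of those values, and the cluster label of each value is fixed. Lemma 3 therefore applies to the labels, with $\alpha,\beta\le2^u$. By Markov's inequality,

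$$\Pr\{J_n^{(u)}>0\}=\Pr\big\{e^{nI_n^{(u)}/4}>n^{K_u/8}\big\}\le(4n^{-1/8})^{K_u}.$$

The numbers $K_2,K_3,\dots$ are distinct integers, the smallest being $9$. Thus, for large $n$,

$$\Pr\{J_n^{(u)}>0\text{ for some }u\ge2\}\le\sum_{K\ge9}(4n^{-1/8})^K=O(n^{-9/8}). \tag{8}$$

This is summable in $n$. By the Borel–Cantelli lemma, with probability one the event occurs for only finitely many $n$.

*Independent variables, level $u=1$.* If $X$ or $Y$ is almost surely constant, then $I_n^{(1)}=0$. Otherwise, choose $s_0$ with $0<F(s_0,\infty)<1$. Let $p_n$ be the fraction of indices in the lower level-one cluster of $x^n$. The first cut is at least as even as a cut at $s_0$, so

$$p_n(1-p_n)\ge F_n(s_0,\infty)\big(1-F_n(s_0,\infty)\big).$$

By Lemma 2, the right side has a positive limit with probability one. The same reasoning applies to the corresponding fraction $q_n$ for $y^n$. Since $C\equiv0$, Equations (3) and (7) and Lemma 2 give, with probability one,

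$$I_n^{(1)}\le\frac{9\Delta_n^2}{p_n(1-p_n)\,q_n(1-q_n)}=o\Big(\frac{\log n}{n}\Big).$$

This is eventually below the penalty $(\log n)/(2n)$.

Hence, with probability one, $J_n^{(u)}\le0$ holds simultaneously for all $u\ge1$ once $n$ is large, and then $J_n=0$. □

## 4. Concluding Remarks

We have proved Suzuki's theorem with its original penalty and for every distribution on $\mathbb R^2$. The proof differs from that of [3] in three places.

For dependent variables, the original argument passes through the convergence of the cluster boundaries and of the mutual information at each level. Here one pair $(s,t)$ witnesses the dependence, and the count in Lemma 1 transfers it to a histogram. The boundaries need not converge, so atoms require no separate treatment.

For independent variables and $u\ge2$, the original argument substitutes the limiting chi-squared distribution for the exact one, and then bounds its tail by expanding the incomplete gamma function and using Stirling's formula. That substitution needs an additional error estimate, because both the threshold and the number of levels grow with $n$. Lemma 3 holds for every sample size and every table, and it reduces this whole step to Equation (8).

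For $u=1$, the original argument uses the almost sure conclusion without a separate proof for cuts that move with $n$. Lemma 2 supplies that proof, since it is uniform over all cuts.

Finally, Equation (8) covers all levels $u\ge2$ at once, so the proof does not need the bound on the optimal level in Theorem 1 of [3].

## Appendix

We check that the clusters of [3] are cut as evenly as possible, as required in Section 3.1.

When the values are distinct, [3] places the level-$u$ boundaries after the sorted positions $\lfloor jn/2^u\rfloor$. These boundaries are nested, and the cluster sizes at any one level differ by at most one. Each cut is therefore as even as possible. Empty clusters are discarded.

When values repeat, a nonconstant cluster of size $m$ is provisionally cut after position $h=\lfloor m/2\rfloor$, as in the worked example of [3]. This cut is as even as possible. It is moved only if it splits a maximal run of equal values, say at positions $j+1,\dots,j+k$ with $j<h<j+k$. There are two cases:

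1. If $h-j<k/2$, the cut is moved to $j$. Here $2(h-j)\le k-1$, so $m/2-j\le k/2$.
2. If $h-j\ge k/2$, the cut is moved to $j+k$. Here $m/2-j\ge k/2$.

In both cases, the new cut is nearest to $m/2$ among those that do not separate equal values.

One could also read [3] as moving each of the boundaries $\lfloor jn/2^u\rfloor$ to the nearer end of the run that it splits. Theorem 1 holds under that reading as well. Level one is unchanged, and there are still at most $2^u$ clusters, determined by the sorted sample. For Lemma 1, the position $\ell=|\{i:x_i\le s\}|$ is within $n/2^u$ of an unmoved boundary. Since a cut at $\ell$ separates no equal values, that boundary moves by at most $n/2^u$. It ends within $2n/2^u\le n/u$ of $\ell$. The proof uses no other property of the clusters.
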